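# A Quadratic Gap for Compositional Generalisations of Reverse-mode Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mak and Ong derive reverse-mode automatic differentiation (AD) from the pullback of 1-forms, and note that other forms can be pulled back too. We ask what can be gained by propagating other data, in any number of forward and reverse sweeps. We consider every method that applies to all smooth maps, depends only on the map a program denotes, respects composition, and has continuously varying states. Such a method either stores at least $n^2/4$ reals on an $n$-dimensional intermediate value, for infinitely many $n$, or is determined by a bounded number of nested forward- and reverse-mode passes. Decomposable forms show that the constant $1/4$ is optimal. If the method stores $\kappa n$ reals, each step is certified by $\kappa n+O(1)$ linear measurements, which is also optimal. For methods with finitely many sweeps that are closed under limits, the gap theorem extends to all higher and dual types, interpreted as convenient vector spaces. Hahn–Banach separation alone does not suffice for this extension.

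## 1 Introduction

*Automatic differentiation* attaches extra data to each intermediate value of a program and updates the data one step at a time. There are two classical choices of data.

- *Forward mode* pushes a tangent vector towards the outputs.
- *Reverse mode* pulls a covector towards the inputs.

Either choice takes $n$ extra reals on a value of dimension $n$.

Mak and Ong [16] build a higher-order language around the second choice. Their differential operator is the pullback $\Omega(f)$ of 1-forms, and their reduction cuts a program into elementary steps by the law $\Omega(g\circ f)=\Omega(f)\circ\Omega(g)$. Many other objects obey such a law. Mak and Ong mention $p$-forms and set them aside as too unlike reverse-mode AD. One could also propagate jets, metrics, or nonlinear data of no familiar kind. One could alternate directions, letting each sweep depend on the earlier ones.

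*Can some other choice of data do more than AD while remaining small?* We prove that it cannot, and we find the exact asymptotic size at which new behaviour begins.

Our results concern methods that are defined on all smooth maps and give equal results on programs with equal denotations. They do not constrain implementations that exploit program text, such as sparse storage or checkpointing. We measure the state stored and the information obtained about the program. We do not charge for converting that information into a state.

**Contributions.** We axiomatise compositional methods as *schemes* (Section 2). States need not be linear, local or of finite order, and products need not be preserved.

Our main result is a gap theorem (Theorem 3.9). A continuous scheme whose states on $\mathbb R^n$ take fewer than $n^2/4$ reals, for all large $n$, sees only a bounded number of directional derivatives of $f$ and of 1-forms pulled back along $f$. Every scheme that sees more needs at least $n/4$ black-box passes, for infinitely many $n$. Decomposable forms attain the threshold $n^2/4$ up to lower-order terms (Proposition 3.11). For continuous schemes of linear size, we bound the information obtained by the size of the state, with the optimal leading constant (Theorem 3.12).

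In Section 4 we turn to the higher and dual types of Mak and Ong's language. We treat methods with finitely many sweeps that are closed under limits. For these, the same bound on Euclidean spaces alone gives the same conclusion at every type (Theorem 4.2). Thus a bounded number of elements of the dual type $\sigma^*$ accounts for all that such a method learns backwards.

Section 5 discusses related work and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Modes of Automatic Differentiation

We work in one of two categories of vector spaces and smooth maps. The category $\mathbf{Euc}$ has objects $\mathbb R^n$, $n\ge0$. The larger category $\mathbf{Typ}$ is defined in Section 4. We identify products up to associativity, and write $E^*$ for the space of smooth linear functionals on $E$.

### 2.1 Forward and Reverse Sweeps

**Definition 2.1.** A *scheme* consists of a set of *states* on each space and, for each smooth $f:E\to F$, a relation between states on $E$ and states on $F$. If $a$ is related to $b$, we write $f:a\to b$ and call this a *morphism*. We require:

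- **[S1]** $\mathrm{id}:a\to a$ for every $a$. If $f:a\to m$ and $g:m\to b$, then $gf:a\to b$.
- **[S2]** If $gf:a\to b$, then exactly one state $m$ satisfies $f:a\to m$ and $g:m\to b$. We call it the *middle state*.

A state is everything that a method attaches to one intermediate value. Axiom [S2] says that a program can be cut anywhere, and that the data at its two ends determine the data at the cut.

**Definition 2.2.** A *forward sweep* over a scheme is a functor $G$ from its category of states and morphisms to sets. It defines a new scheme, whose states are pairs $(X,s)$ with $s\in G(X)$. Here $f:(X,s)\to(Y,t)$ means that $f:X\to Y$ and $f_*s=t$.

A *reverse sweep* is a contravariant functor, with the condition $s=f^*t$ instead.

A *mode* is a finite sequence of schemes, its *stages*, each obtained from the previous one by a sweep. Stage $0$ has one state on each space, and every map is a morphism.

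Sweeps preserve [S1] and [S2], because the new datum at a cut is forced to be $f_*s$ or $g^*t$.

**Example 2.3.** Evaluation is the forward sweep $G(E)=E$. Reverse-mode AD follows it with the reverse sweep $G(E,x)=E^*$, so that
$$f:(x,\xi)\to(y,\eta)\quad\text{iff}\quad f(x)=y\ \text{ and }\ \xi=\eta\circ Df(x).$$
In Mak and Ong's notation, $\xi=\Omega(f)(\lambda y.\eta)(x)$. Replacing $E^*$ by $p$-forms, or by jets of functions at $x$, gives other modes. Taylor mode and forward-over-reverse mode are further examples.

### 2.2 Size and Information

**Definition 2.4.** A scheme on $\mathbf{Euc}$ is *continuous* if its states on each $\mathbb R^n$ carry a topology with the following property. Whenever a fixed morphism is factored through $\mathbb R^n$ as $g_tf_t$, with $f_t$ and $g_t$ smooth families indexed by $t\in\mathbb R^d$, the middle state is continuous in $t$.

The *width* $w(n)$ is the supremum of those $d$ for which $\mathbb R^d$ injects continuously into the states on $\mathbb R^n$.

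If the states on $\mathbb R^n$ form a subspace of $\mathbb R^w$, then $w(n)\le w$ by invariance of domain. Reverse-mode AD has width $2n$.

**Definition 2.5.** A *probe of size $k$* for maps $E\to F$ consists of subspaces $U\subseteq E$ and $\Lambda\subseteq F^*$ of dimension at most $k$, and a set $Z\subseteq U$ of at most $k$ points. The *readings* of $f$ are the derivatives of order less than $2k$, at the points of $Z$, of the maps
$$U\ni x\mapsto f(x)\in F,\qquad U\ni x\mapsto\eta\circ Df(x)\in E^*\quad(\eta\in\Lambda).$$

A scheme is *$k$-tame* if one can assign data $U_a,Z_a,\Lambda_a$ of size $k$ to each state $a$ so that the following holds. If $f:a\to b$, and $g$ has the same readings as $f$ for $(U_a,Z_a,\Lambda_b)$, then $g:a\to b$. A scheme is *tame* if it is $k$-tame for some $k$.

After choosing bases, the readings form a list of vectors whose length depends only on $k$. Each is obtained by nesting at most $2k$ forward or reverse passes. For straight-line programs in the usual cost model, they cost a constant multiple of evaluation, independent of the dimensions [2, 9].

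**Definition 2.6.** A *certificate* for $f:a\to b$ is a linear subspace $P\subseteq C^\infty(E,F)$ such that $f+\delta:a\to b$ for all $\delta\in P$. Its *size* is its codimension.

A deterministic algorithm that establishes $f:a\to b$ by $q$ adaptive linear measurements of $f$ yields a certificate of size at most $q$. An AD pass of any order that returns one vector of $\mathbb R^n$ makes $n$ such measurements.

## 3 A Gap Theorem for Schemes

The axioms do not mention derivatives. We recover them by adding unused variables to a state and asking which changes of coordinates leave it fixed.

### 3.1 Pad: Invariants of a State

Lemmas 3.1, 3.2 and 3.5 hold in both of our categories.

**Lemma 3.1 (Transport).** *If $\mathrm{id}:a\to b$, then $a=b$. For a diffeomorphism $s$ and a state $a$ on its domain, exactly one state $s\cdot a$ satisfies $s:a\to s\cdot a$. Moreover $s^{-1}:s\cdot a\to a$.*

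Let $\iota:E\to E\times K$ be $x\mapsto(x,0)$, and let $\pi:E\times K\to E$ be the projection. The *padding* $a^K$ is the middle state of $\pi\iota:a\to a$. We write $a^N$ when $K=\mathbb R^N$.

**Lemma 3.2 (Padding).**

1. *$(a^K)^{K'}=a^{K\times K'}$.*
2. *Let $f:a\to b$, and let $\theta:E\times K\to K'$ be smooth with $\theta(x,0)=0$. Then $(x,z)\mapsto(f(x),\theta(x,z))$ is a morphism $a^K\to b^{K'}$.*
3. *If $a$ is a state on $E\times K$ and $\iota\pi:a\to a$, then $a=a_0^K$ for a state $a_0$ on $E$.*

**Definition 3.3.** Put $\mathsf{gr}_h(x)=(x,h(x))$ and $\mathsf{add}^j_v(x,t)=x+t^jv$, for $j=1,2$. For a state $a$ on $E$, define
$$I_a=\{h\in C^\infty(E):\ \mathsf{gr}_h:a\to a^1\},\qquad V_a^{(j)}=\{v\in E:\ \mathsf{add}^j_v:a^1\to a\}.$$
Write $V_a=V_a^{(1)}$, $c(a)=\operatorname{codim}I_a$ and $r(a)=\operatorname{codim}V_a$. The *rank* of $a$ is $\rho(a)=c(a)+r(a)$, possibly infinite. The state is *flat* if $V_a^{(2)}=E$.

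Informally, $I_a$ contains the functions that $a$ cannot distinguish from zero, and $V_a$ contains the directions that it ignores.

**Example 3.4.** For a reverse-mode state $a=(x,\xi)$ with $\xi\ne0$, the set $I_a$ consists of the functions vanishing at $x$, and $V_a=\ker\xi$. This state is flat and has rank $2$. A volume form at a point of $\mathbb R^n$ is flat and has rank $n+1$. The 2-jet of a function with nonzero differential is not flat.

**Lemma 3.5 (Invariants).**

1. *$I_a$ is an ideal, and $V_a^{(j)}$ is a linear subspace.*
2. *If $f:a\to b$ and $\varphi\circ f\in I_a$, then $\varphi\in I_b$.*
3. *For a diffeomorphism $s$, we have $I_a=I_{s\cdot a}\circ s$. If $s$ is linear, then $V^{(j)}_{s\cdot a}=sV^{(j)}_a$.*
4. *$I_{a^K}=\{h:h\circ\iota\in I_a\}$ and $V^{(j)}_{a^K}=V^{(j)}_a\times K$.*
5. *Let $f:a\to b$, with $b$ on $F$. Then $f+\delta:a\to b$ for all $\delta\in I_aV_b$. If $b$ is flat, this holds for all $\delta\in I_aV_b+I_a^2F$.*

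Products such as $I_aV_b$ denote finite sums of products.

The invariants determine *canonical probes*. Let $U_a$ be the common kernel of the linear functionals in $I_a$. Let $Z_a\subseteq U_a$ be the common zero set of $I_a$, and let $\Lambda_a$ be the annihilator of $V_a$.

**Lemma 3.6 (Readings).** *Let $a$ and $b$ be Euclidean states of rank at most $k$, with $b$ on $F$. Then $(U_a,Z_a,\Lambda_b)$ is a probe of size $k$, and every map whose readings vanish lies in $I_aV_b+I_a^2F$.*

### 3.2 Shear: Lower Bounds

**Proposition 3.7.** *Let $a$ be a state on $\mathbb R^d$ and let $N\ge1$. Every certificate for $\mathrm{id}:a^N\to a^N$ has size at least $N\rho(a)$. If $a$ is not flat, every such certificate also has size at least $N(N+1)/2$. If the scheme is continuous, the same lower bounds hold for $w(d+N)$.*

*Proof.* Choose a finite-dimensional $H\subseteq C^\infty(\mathbb R^d)$ with $H\cap I_a=0$, and a complement $L$ of $V_a$. We can take $\dim H=c(a)$, or arbitrarily large if $c(a)$ is infinite. Let $h$ range over $H^N$, and let $B$ range over the linear maps $\mathbb R^N\to L$.

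Suppose that $(x,u)\mapsto(x+Bu,\ u+h(x))$ is a morphism $a^N\to a^N$. By Lemma 3.2, we may compose it with inclusions of, and projections onto, single padded coordinates. Setting $u=0$ and keeping the $j$-th padded coordinate gives $h_j\in I_a$. Setting $u=te_j$ and applying $\pi$ gives $Be_j\in V_a$. Hence $h=0$ and $B=0$. Every certificate therefore meets a space of dimension $N(\dim H+\dim L)$ only in zero.

For the width, consider the diffeomorphisms
$$\alpha_h(x,u)=(x,\ u+h(x)),\qquad\beta_B(x,u)=(x+Bu,\ u).$$
The state $(\alpha_h\beta_B)\cdot a^N$ is the middle state of $\mathrm{id}=(\beta_{-B}\alpha_{-h})(\alpha_h\beta_B)$, so it is continuous in $(h,B)$. We show that it determines $(h,B)$.

If $(h,B)$ and $(h',B')$ give the same state, then
$$s=\beta_{-B'}\,\alpha_{h-h'}\,\beta_B$$
fixes $a^N$. The coordinate $u_j$ lies in $I_{a^N}$. By Lemma 3.5(3) and (4), it follows that
$$h_j-h'_j=u_j\circ s\circ\iota\in I_a.$$
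Thus $h=h'$. Now $s=\beta_{B-B'}$, and the certificate argument above gives $B=B'$.

Finally, suppose $v\notin V_a^{(2)}$. For a quadratic form $q$ on $\mathbb R^N$, put $\gamma_q(x,u)=(x+q(u)v,\ u)$. If $q\ne0$, choose $u_0$ with $q(u_0)=\pm1$. If $\gamma_q$ fixed $a^N$, setting $u=tu_0$ and applying $\pi$ would give $\pm v\in V_a^{(2)}$. So $\gamma_q$ fixes $a^N$ only for $q=0$, which proves the second certificate bound. Since $\gamma_q\gamma_{q'}=\gamma_{q+q'}$, the continuous map $q\mapsto\gamma_q\cdot a^N$ is injective. This proves the second width bound. ∎

### 3.3 Compress

Proposition 3.7 alone permits ranks that grow slowly with the dimension. The next lemma shows that every rank already occurs in small dimension.

**Lemma 3.8 (Compression).** *After a linear change of coordinates, a Euclidean state of finite rank $\rho$ is a padding of a state of rank $\rho$ on some $\mathbb R^d$ with $d\le\rho$.*

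**Theorem 3.9 (Gap).** *For every scheme on $\mathbf{Euc}$, exactly one of the following holds.*

1. *All states are flat and have rank at most some $k$. The scheme is $k$-tame, with its canonical probes.*
2. *The scheme is not tame. For infinitely many $n$, some state $a$ on $\mathbb R^n$ has no certificate for $\mathrm{id}:a\to a$ of size less than $n^2/4$. If the scheme is continuous, then $w(n)\ge n^2/4$ for these $n$.*

*Proof.* If all states are flat and have rank at most $k$, Lemmas 3.5(5) and 3.6 give $k$-tameness.

If some state is not flat or has infinite rank, Proposition 3.7 gives the bounds in (2) for all large $n$.

Otherwise the ranks are finite and unbounded. For each rank $\rho\ge1$ that occurs, Lemma 3.8 provides a state of that rank in dimension $d\le\rho$. Take $n=2\rho$ and $N=n-d\ge\rho$. Proposition 3.7 gives the lower bound $N\rho\ge\rho^2=n^2/4$.

In a tame scheme, the maps with vanishing readings form certificates of size $O(n)$. Hence the bounds in (2) exclude tameness. ∎

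Tameness lets us check a step when both end states are known. For modes, the probe is known before the step is taken.

**Corollary 3.10.** *Suppose that every stage of a mode satisfies Theorem 3.9(1). Then the output of each sweep along $f$ is determined by its input, the earlier states at both ends, and the readings of $f$ for a probe of bounded size. The probe depends only on that input and those earlier states.*

The $p$-forms mentioned by Mak and Ong supply the extremal example.

**Proposition 3.11 (Sharpness).** *There is a continuous mode with two sweeps that is not tame and has $w(n)\le n^2/4+n+1$. There is also such a mode with $w(n)\le n\log n$ for infinitely many $n$.*

*Proof.* Follow evaluation by the pullback of decomposable forms $t\,\xi_1\wedge\dots\wedge\xi_p$, of any degree $p$. In degree $p$ these form a cone of dimension $p(n-p)+1$ over a Grassmannian. The states on $\mathbb R^n$ therefore form a semialgebraic set of dimension $n+\lfloor n^2/4\rfloor+1$. A continuous injection of a closed cube into this set is an embedding, so its dimension bounds the width.

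Take the volume form at $0\in\mathbb R^n$ and any probe of size $k<n/2$. Some $v\notin U$ is annihilated by $\Lambda$. Choose a linear functional $\ell$ with $\ell|_U=0$ and $\ell(v)=1$. The map $x\mapsto x+\ell(x)v$ has the same readings as the identity, but it doubles the volume form. So the mode is not tame.

For the second claim, allow only the degrees $p_1<p_2<\cdots$. The mode is still not tame. At $n=p_{j+1}-1$ its width is at most $(p_j+1)n+1$, which is below $n\log n$ if the sequence grows fast enough. ∎

Thus Theorem 3.9 admits neither a larger constant in the width bound nor the replacement of "infinitely many" by "all large".

### 3.4 Linear Width

For linear width there is an exact rate of exchange between storage and information.

**Theorem 3.12.** *Suppose that a continuous scheme on $\mathbf{Euc}$ has $\kappa=\liminf w(n)/n<\infty$. Then it is $\lfloor\kappa\rfloor$-tame. Every morphism between spaces of dimension at most $n$ has a certificate of size at most $\lfloor\kappa\rfloor n+C$, where $C$ depends only on $\kappa$.*

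**Example 3.13.** Reverse-mode AD with $r$ covectors has width $(r+1)n$ and has states of rank $r+1$. By Proposition 3.7, it needs certificates of size $(r+1)n-O(1)$. The leading term in Theorem 3.12 is therefore optimal.

## 4 Higher Types

### 4.1 Convenient Vector Spaces

Mak and Ong's types are $\sigma::=\mathsf R\mid\sigma\times\sigma\mid\sigma\Rightarrow\sigma\mid\sigma^*$. Their concrete model is the category $\mathbf{Con}^\infty$ of convenient vector spaces and smooth maps [4, 14]. Let $\mathbf{Typ}$ be its full subcategory on the spaces linearly isomorphic to a direct summand, of finite codimension, of the interpretation of a type. This category contains $\mathbf{Euc}$ and is closed under products.

A sequence $x_j$ *Mackey-converges* to $x$ if $t_j(x_j-x)$ is bounded for some reals $t_j\to\infty$. Call a set *closed* if it contains the limits of its Mackey-convergent sequences. We use the following facts from [14, §§2–5].

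- The category $\mathbf{Con}^\infty$ is Cartesian closed, and differentiation is smooth.
- Smooth maps are continuous for the topology just defined. On a Banach space this is the norm topology.
- Linear maps are smooth exactly when they are bounded. They form a convenient subspace $L(E,F)$ of $C^\infty(E,F)$, whose bounded sets are the families that are uniformly bounded on bounded sets.
- Mackey–Cauchy sequences converge. The elements of $E^*$ separate points, and a set is bounded if each of them is bounded on it.

A scheme is *closed* if $\{f:\ f:a\to b\}$ is a closed subset of $C^\infty(E,F)$ for all $a$ and $b$. The modes in Example 2.3 are closed, because their morphisms are defined by equations that are smooth in $f$.

**Lemma 4.1.** *Let $K$ be an object of $\mathbf{Typ}$.*

1. *A closed subset of $L(K,K)$ that contains all maps of finite rank contains the identity.*
2. *The canonical map $K\to K^{**}$ is surjective.*
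3. *In any convenient vector space, a closed subspace of finite codimension is the kernel of a bounded projection of finite rank.*

### 4.2 Reduction to First Order

**Theorem 4.2.** *Consider a mode on $\mathbf{Typ}$ whose stages are closed. Suppose that each stage, restricted to $\mathbf{Euc}$, is continuous and has $w(n)<n^2/4$ for all large $n$. Then there is a $k$ for which the following hold at every stage.*

1. *Up to a linear isomorphism, every state is a padding of a state on some $\mathbb R^d$ with $d\le k$.*
2. *The stage is $k$-tame on all of $\mathbf{Typ}$, and the conclusion of Corollary 3.10 holds there.*

No bound is assumed on the states at function types or dual types. The map $f$ may be any smooth higher-order function, and $k$ does not depend on its type.

### 4.3 Hahn–Banach Separation Is Not Enough

Mak and Ong prove soundness for differential $\lambda$-categories with Hahn–Banach separation. The category $\mathbf{Con}^\infty$ is one of these, yet Theorem 4.2 fails if all its objects are admitted.

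**Example 4.3.** Follow evaluation by the reverse sweep
$$G(E,x)=L(E,E^*)\big/\overline{\{\text{maps of finite rank}\}},\qquad f^*[B]=[Df(x)^*\,B\,Df(x)].$$
This mode is closed. On $\mathbf{Euc}$ its second sweep is trivial, so its width is $n$. On $\ell^2$, the inner product defines a nonzero class $[B]$ at the origin.

Given a probe, take bounded projections $Q_1$ with image $U$, and $Q_2$ with kernel $\bigcap_{\eta\in\Lambda}\ker\eta$. The map $Q_1+Q_2(1-Q_1)$ has the same readings as the identity. It has finite rank, so it pulls $[B]$ back to zero. The mode is therefore not tame.

Closedness cannot be dropped from Theorem 4.2 either. Omit the closure in the definition of $G$, and apply the same argument to $B(\varphi)(\psi)=\int_0^1\varphi\psi$ at the type $\mathsf R\Rightarrow\mathsf R$.

## 5 Related Work

### 5.1 Functors on Smooth Maps

The closest classification theorem is due to Eck [6], Kainz and Michor [12], and Luciano [15]. Under mild regularity assumptions, the product-preserving covariant functors on manifolds come from Weil algebras. In AD terms, they are Taylor modes. Theorem 3.9 replaces product preservation by a size bound and allows any alternation of covariant and contravariant data. Its conclusion is that the method is determined by AD readings, which is weaker than a classification up to isomorphism. Kolář, Michor and Slovák [13] give a systematic account of bundle functors of both variances.

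Palais and Terng [17] and Epstein and Thurston [8] prove that natural bundles have finite order. Those results assume locality and fix the dimension. They do not bound the number of directions observed independently of the dimension: the density bundle has one-dimensional fibres but depends on a determinant.

Several ingredients have precedents. Axiom [S2] is unique lifting of factorisations, studied as a model of processes by Bunge and Fiore [5], following Lawvere. The space $V_a$ is a smooth analogue of the kernel of an element of a presheaf on finite vector spaces, due to Henn, Lannes and Schwartz [10]. Powell [18] studies the growth of such presheaves through their rank filtration. Abelson [1] used dimension to bound real-valued communication. Example 4.3 adapts the second-order operational tangent vectors of Kriegl and Michor [14, §28], who also use approximation and reflexivity to exclude such vectors.

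### 5.2 Compositional Automatic Differentiation

**First-order.** Elliott [7] derives AD algorithms from functoriality. Betancourt [3] constructs forward, reverse and mixed methods from jets, and Sangha [19] analyses AD through jet functors and Weil algebras. These works study particular kinds of state. We know of no earlier lower bound that ranges over arbitrary states and sweeps, or that identifies the threshold $n^2/4$.

**Higher-order.** Huot, Staton and Vákár [11] and Vákár and Smeding [20] differentiate higher-order programs by translations that change the representation of function values. Theorem 4.2 makes no claim about such translations. It concerns methods that, like Mak and Ong's, act on the smooth higher-order function itself.

## 6 Conclusion and Future Directions

A continuous compositional method that goes beyond boundedly many nested AD passes must reach width $n^2/4$ infinitely often (Theorem 3.9). Pullbacks of decomposable forms show that this threshold is exact (Proposition 3.11). Below it, every closed mode is determined, at all of Mak and Ong's types, by boundedly many derivatives of the program and of pulled-back 1-forms (Theorem 4.2).

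**Future Directions.** Padding uses maps that are not invertible. For invertible programs alone, the Jacobian determinant can be propagated with a single extra real, so the gap theorem fails. It would be interesting to know whether this is essentially the only exception.

## Appendix: Proofs

### Proof of Lemma 3.1

If $\mathrm{id}:a\to b$, then both $a$ and $b$ are middle states of $\mathrm{id}\circ\mathrm{id}:a\to b$. Hence they are equal.

Let $s\cdot a$ be the middle state of $s^{-1}s:a\to a$. Suppose that also $s:a\to b$. Composing with $s^{-1}:b\to s^{-1}\cdot b$ gives $a=s^{-1}\cdot b$. So $b$ is a middle state of the same factorisation, and $b=s\cdot a$. ∎

### Proof of Lemma 3.2

(1) The two inclusions compose to a morphism $a\to(a^K)^{K'}$, and the two projections compose to a morphism back. Apply the uniqueness in [S2].

(2) Call the map $\Theta$. Since $\pi\Theta=f\pi:a^K\to b$, there is a state $m$ with $\Theta:a^K\to m$ and $\pi:m\to b$. Also $\iota f=\Theta\iota:a\to m$. Thus $m$ and $b^{K'}$ are both middle states of $\pi\circ(\iota f):a\to b$, so they are equal.

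(3) Let $a_0$ be the middle state of $\iota\pi$. Then $\iota:a_0\to a$ and $\pi:a\to a_0$, which is the definition of $a=a_0^K$. ∎

### Proof of Lemma 3.5

We use Lemma 3.2 throughout.

(1) We have $\mathsf{gr}_0=\iota$, so $0\in I_a$. Following $\mathsf{gr}_h$ by $(x,t)\mapsto(x,\varphi(x)t)$ shows that $I_a$ is closed under multiplication by any smooth $\varphi$. For $h,h'\in I_a$, the morphism $(\mathsf{gr}_h\times1)\mathsf{gr}_{h'}:a\to a^2$, followed by addition of the two padded coordinates, is $\mathsf{gr}_{h+h'}$.

Likewise $\mathsf{add}^j_0=\pi$, and rescaling $t$ shows that $V_a^{(j)}$ is closed under positive scalars. For $v\in V_a^{(j)}$, compose $(x,t)\mapsto(x,t,t)$ with $\mathsf{add}^j_v\times1$. This shows that the diffeomorphism
$$s_v(x,t)=(x+t^jv,\ t)$$
fixes $a^1$. Closure under sums and negatives follows from $\mathsf{add}^j_{v+v'}=\mathsf{add}^j_{v'}s_v$ and $\mathsf{add}^j_{-v}=\pi s_v^{-1}$.

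(2) We have $\mathsf{gr}_\varphi f=(f\times1)\mathsf{gr}_{\varphi f}:a\to b^1$. By [S2], $\mathsf{gr}_\varphi:m\to b^1$ for some $m$. Composing with $\pi$ gives $\mathrm{id}:m\to b$, so $m=b$.

(3) For the ideals, apply (2) to $s$ and $s^{-1}$. For linear $s$, use $\mathsf{add}^j_{sv}=s\,\mathsf{add}^j_v(s^{-1}\times1)$ and the same identity for $s^{-1}$.

(4) If $h\iota\in I_a$, then $h\in I_{a^K}$ by (2). Conversely, if $h\in I_{a^K}$, then $\mathsf{gr}_h\iota$ followed by $(x,z,t)\mapsto(x,t)$ is a morphism. This morphism is $\mathsf{gr}_{h\iota}$.

Lemma 3.2(2) gives $0\times K\subseteq V^{(j)}_{a^K}$. For $v\in V_a^{(j)}$, exchanging the two padded factors and applying $\mathsf{add}^j_v\times1$ shows that $(v,0)\in V^{(j)}_{a^K}$. Conversely, if $(v,v')\in V^{(j)}_{a^K}$, set $z=0$ and apply $\pi$ to obtain $v\in V_a^{(j)}$.

(5) For $h\in I_a$ and $v\in V_b^{(j)}$,
$$f+h^jv=\mathsf{add}^j_v\circ(f\times1)\circ\mathsf{gr}_h:a\to b.$$
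Iterate this, noting that $4hh'=(h+h')^2-(h-h')^2$. ∎

### Proof of Lemma 3.6

Let $I$ be any ideal of finite codimension $c$ in $C^\infty(\mathbb R^n)$, and define $U$ and $Z$ from $I$ as for canonical probes. The linear functionals in $I$ have codimension at most $c$, so $\dim U\le c$.

Each maximal ideal containing $I$ has residue field $\mathbb R$ or $\mathbb C$. Since every $1+h^2$ is invertible, the field is $\mathbb R$. The maximal ideal then contains each coordinate function minus a constant. By Hadamard's lemma, it is the ideal $\mathfrak m_x$ of functions vanishing at some point $x\in Z$.

The quotient by $I$ has at most $c$ maximal ideals, so $|Z|\le c$. The $c$-th power of its radical is zero, so $\prod_{x\in Z}\mathfrak m_x^c\subseteq I$. The factors are comaximal, so their product is their intersection. Say that a function vanishes *to order $j$* if its derivatives of order less than $j$ vanish. By Taylor's formula:

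- every function vanishing to order $c$ on $Z$ lies in $I$;
- every function vanishing to order $2c$ on $Z$ lies in $I^2$.

Choose linear coordinates $(y,z)$ with $U=\{z=0\}$. Each $z_l$ lies in $I$, and every smooth $\varphi$ can be written as
$$\varphi(y,z)=\varphi(y,0)+\sum_lz_l\,\partial_{z_l}\varphi(y,0)+\sum_{l,l'}z_lz_{l'}\varphi_{ll'}(y,z).\tag{$*$}$$
If $\varphi|_U$ vanishes to order $c$ on $Z$, this shows that $\varphi\in I$. If both $\varphi|_U$ and $U\ni x\mapsto D\varphi(x)$ vanish to order $2c$ on $Z$, it shows that $\varphi\in I^2$.

Now take $I=I_a$, and note that $\dim\Lambda_b=r(b)\le k$. Extend a basis of $V_b$ to a basis of $F$. If $\delta$ has vanishing readings, all its components lie in $I$. Its components along the added basis vectors have the form $\eta\delta$ with $\eta\in\Lambda_b$, so they lie in $I^2$. ∎

### Proof of Lemma 3.8

Let $K$ be a complement of $V_a\cap U_a$ in $V_a$. Choose a complement $L\supseteq U_a$ of $K$ in the whole space. Then
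$$d=\dim L\le r(a)+\dim U_a\le\rho.$$
Change coordinates so that the space is $L\times K$. The coordinates $z_j$ of $K$ vanish on $U_a$, so they lie in $I_a$. The corresponding basis vectors $e_j$ lie in $V_a$. By Lemma 3.5(5),
$$\iota\pi=\mathrm{id}-\sum_jz_je_j:a\to a.$$
Lemma 3.2(3) gives $a=a_0^K$, and Lemma 3.5(4) gives $\rho(a_0)=\rho$. ∎

### Proof of Corollary 3.10

For a forward sweep, $(X,s)^1=(X^1,\iota_*s)$. Since $\mathsf{add}^1_v\iota=\mathrm{id}$, we have $V_{(X,s)}=V_X$. So the canonical probe for $f:(X,s)\to(Y,f_*s)$ depends only on $(X,s)$ and $Y$. If $g$ has the same readings as $f$, tameness gives $g_*s=f_*s$.

For a reverse sweep, $(X,s)^1=(X^1,\pi^*s)$. Since $\pi\,\mathsf{gr}_h=\mathrm{id}$, we have $I_{(X,s)}=I_X$. So the probe for $f:(X,f^*t)\to(Y,t)$ depends only on $X$ and $(Y,t)$, and equal readings give $g^*t=f^*t$. ∎

### Proof of Theorem 3.12

Letting $N\to\infty$ in Proposition 3.7 shows that all states are flat and have rank at most $\kappa$. This gives $\lfloor\kappa\rfloor$-tameness. For the certificates, we refine $V_a$ by allowing directions that vary with the point.

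*Step 1: a module of vector fields.* Let $a$ be a state on $E=\mathbb R^d$. For $\xi\in C^\infty(E,E)^N$, put
$$\mathsf{add}_\xi(x,u)=x+\sum_ju_j\xi_j(x).$$
Let $M_a$ be the set of single vector fields $\xi$ with $\mathsf{add}_\xi:a^1\to a$.

Write $\approx$ for equality modulo the ideal generated by the products $u_ju_l$. By flatness and Lemma 3.5(5), the relation $\approx$ preserves the property of being a morphism $a^N\to a$. Applying the maps $\mathsf{add}_{\xi_j}\times1$ in succession gives a map $\approx\mathsf{add}_\xi$. Together with restriction to the coordinate axes, this shows that
$$\mathsf{add}_\xi:a^N\to a\quad\text{iff}\quad\xi\in M_a^N.$$
Substituting $u_j=\varphi_j(x)t$ now shows that $M_a$ is a $C^\infty(E)$-submodule. It contains $I_aE$, because $t\,h(x)\in I_{a^1}^2$ for $h\in I_a$. Let $\mu(a)$ be its codimension.

*Step 2: $c(a)+\mu(a)\le\kappa$.* Take $H$ as in Proposition 3.7, and a finite-dimensional space $H'$ of vector fields with $H'\cap M_a=0$. Let $m_\xi$ be the middle state of $\mathsf{add}_\xi\,\iota:a\to a$. The family
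$$\alpha_h\cdot m_\xi,\qquad(h,\xi)\in H^N\times H'^N,$$
is continuous, since it consists of the middle states of $(\mathsf{add}_\xi\alpha_{-h})(\alpha_h\iota)$. It suffices to show that this family is injective and then let $N\to\infty$.

Suppose $\alpha_h\cdot m_\xi=\alpha_{h'}\cdot m_{\xi'}$, and put $g=h-h'$. Then $\alpha_g:m_\xi\to m_{\xi'}$. By Lemma 3.5(2) applied to $\iota$, the ideals of both states contain every function vanishing on $E\times0$. By Lemma 3.5(3), $I_{m_\xi}$ therefore contains $u_j\circ\alpha_g$. It also contains $g_j\circ\mathsf{add}_\xi$, which agrees with that function on $E\times0$. Lemma 3.5(2) applied to $\mathsf{add}_\xi$ gives $g_j\in I_a$. Hence $h=h'$ and $m_\xi=m_{\xi'}$.

Put $\theta(x,u)=(\mathsf{add}_{-\xi}(x,u),\ u)$. Since $\mathsf{add}_\xi\theta\approx\pi$, this composite is a morphism $a^N\to a$. Since $\theta\iota=\iota$, its middle state is $m_\xi$. Therefore $\mathsf{add}_{\xi'}\theta\approx\mathsf{add}_{\xi'-\xi}$ is also a morphism $a^N\to a$. By Step 1, $\xi'-\xi\in M_a^N$, so $\xi=\xi'$.

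*Step 3: the certificate.* Let $f:a\to b$ be a morphism from $E$ to $F$, both of dimension at most $n$. Factor it through its graph $\Gamma(x)=(x,f(x))$, and let $m$ be the middle state on $E\times F$. Put
$$I=\{h\circ\Gamma:h\in I_m\},\qquad M=\{\zeta\circ\Gamma:(0,\zeta)\in M_m\}.$$
Restriction along $\Gamma$ is surjective. So $I$ is an ideal of codimension at most $c(m)$, and $M$ is a submodule of $C^\infty(E,F)$ of codimension at most $\mu(m)$ that contains $IF$.

For $h\in I_m^N$, Lemma 3.5(4) and (5) give $\mathsf{gr}_h:m\to m^N$. Hence, for $\xi\in M_m^N$,
$$\mathrm{id}+\sum_jh_j\xi_j=\mathsf{add}_\xi\,\mathsf{gr}_h:m\to m.$$
Inserting this morphism into the factorisation of $f$ shows that $IM$ is a certificate.

The codimension of $IF$ is at most $c(m)n$. By $(*)$, the ideal $I$ is generated by at most $n$ coordinates $z_l$ together with its elements that depend only on $y$. Modulo $I^2$, the latter are determined by their derivatives of order less than $2c(m)$ on $Z$. So they span a space of dimension at most some $C'$ depending only on $\kappa$.

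Since $I^2F\subseteq IM$, the quotient $IF/IM$ is spanned by products of at most $n+C'$ generators with a basis of a complement of $M$. The size of the certificate is therefore at most
$$c(m)n+\mu(m)(n+C')\le\lfloor\kappa\rfloor n+\kappa C'.\qquad∎$$

### Proof of Lemma 4.1

(1) Call a bounded linear map *approximable* if it lies in the closure of the maps of finite rank. Addition and composition are separately continuous. So approximable maps are closed under sums, and under composition on either side with bounded linear maps. The class of spaces with approximable identity is therefore closed under finite products and direct summands. It is closed under duals, because $e\mapsto e^*$ is bounded and preserves finite rank.

Consider $C^\infty(\mathbb R^n)$. Choose compactly supported cutoffs $\chi_j$ equal to $1$ on the ball of radius $j$. The operators $\varphi\mapsto j(\chi_j-1)\varphi$ form a bounded set, since on each compact set all but finitely many of them vanish. It therefore suffices to approximate multiplication by one cutoff $\chi$.

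Choose a cutoff $\chi'$ equal to $1$ on the support of $\chi$, and a cube whose interior contains the support of $\chi'$. Let $S_j$ be the $j$-th Fourier partial sum on that cube. The operators $\varphi\mapsto\chi'S_j(\chi\varphi)$ have finite rank. Fourier coefficients decay rapidly, uniformly on bounded sets, so the operators $\varphi\mapsto j\,(\chi'S_j(\chi\varphi)-\chi\varphi)$ form a bounded set. Thus every $C^\infty(\mathbb R^n,\mathbb R^m)$ has approximable identity.

Now let $E$ and $F$ have approximable identities. The operator $T_{e,e'}(f)=e'fe$ on $C^\infty(E,F)$ depends smoothly on the linear maps $e$ and $e'$. When both have finite rank, it factors linearly through some $C^\infty(\mathbb R^n,\mathbb R^m)$, so it is approximable. Passing to the closure first in $e$ and then in $e'$ shows that $T_{1,1}$ is approximable. Induction on types completes the proof.

(2) A subset of $K$ that is bounded in $K^{**}$ is bounded in $K$. So a sequence in $K$ that Mackey-converges in $K^{**}$ is Mackey–Cauchy in $K$. Hence $K$ is closed in $K^{**}$. For $\Phi\in K^{**}$, the bounded linear map $e\mapsto e^{**}\Phi$ sends maps of finite rank into $K$. By (1), $\Phi\in K$.

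(3) Let $Q$ be a linear projection with the given kernel $V$, and fix a norm on its image. If $Q$ is unbounded, there is a bounded sequence $x_j$ with $\|Qx_j\|\to\infty$. Then $y_j=x_j/\|Qx_j\|$ Mackey-converges to $0$. Along a subsequence, $Qy_j$ converges to a unit vector $y$ in the finite-dimensional image of $Q$. So $Qy_j-y_j\in V$ Mackey-converges to $y\notin V$, a contradiction. ∎

### Proof of Theorem 4.2

By Theorem 3.9, there is a $k$ such that the Euclidean states of all stages are flat and have rank at most $k$.

(1) By Lemma 3.8, it suffices to show that each state is a padding of some Euclidean state. We use induction on the stage. At stage $0$, every state is a padding of the state on $\mathbb R^0$.

Consider a state $a=(X,s)$ of a later stage. After transport, we may assume that $X=X_0^K$, with $X_0$ on a Euclidean space $E_0$. A bounded linear map $A$ gives a morphism $1\times A$ between paddings of $X_0$. We write $A^*$ or $A_*$ for its action in the new sweep.

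We shall find a bounded projection $Q$ of finite rank on $K$ whose action fixes $s$. Then $1\times Q:a\to a$. Lemma 3.2(3), applied to the decomposition $(E_0\times QK)\times\ker Q$, completes the induction.

*Reverse sweep.* For linear $A:\mathbb R^N\to K$, let $a_A=(X_0^N,A^*s)$, which is a Euclidean state. Write $[A,A'](u,u')=Au+A'u'$, and identify a vector with a linear map from $\mathbb R$. Then $a_A^1=(X_0^{N+1},[A,0]^*s)$. Put
$$W(A)=\{v\in K:[A,v]^*s=[A,0]^*s\},\qquad W=\bigcap_AW(A).$$

The set $W(A)$ is closed, because it consists of those $v$ with $1\times[A,v]:a_A^1\to a$. Precomposing with linear maps shows that it is stable under scalars and that $W([A,A'])\subseteq W(A)\cap W(A')$. Moreover, by Definition 3.3, $(0,u)\in V_{a_A}$ implies $Au\in W(A)$.

For $v\in W$ and a linear functional $\ell$ on $\mathbb R^N$, we have $A+\ell v=[A,v]\circ(1,\ell)$. Hence $(A+\ell v)^*s=A^*s$. Applying this twice to $[A,0]$ shows that $W$ is a subspace. Applying it repeatedly shows that
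$$A^*s=A'^*s\quad\text{whenever }A-A'\text{ takes values in }W.\tag{$**$}$$

Let $B:\mathbb R^{k+1}\to K$ be linear and injective. For every $A$, the space $V_{a_{[A,B]}}$ has codimension at most $k$, so it contains some $(0,0,u)$ with $\|u\|=1$. Then $Bu\in W(A)$. The sets $\{u:\|u\|=1,\ Bu\in W(A)\}$ are thus nonempty, compact and downward directed, so they have a common point. Hence $W$ meets every $(k+1)$-dimensional subspace nontrivially, and $\operatorname{codim}W\le k$.

By Lemma 4.1(3), $W=\ker Q$ for a bounded projection $Q$ of finite rank. Every $e\in L(K,K)$ of finite rank factors through some $\mathbb R^N$, so $(**)$ gives $e^*s=(Qe)^*s$. Apply this to $\hat e=Q+(1-Q)e$, for which $Q\hat e=Q$. We obtain
$$1\times\hat e:(X,Q^*s)\to(X,s).$$
This is a closed condition on $e$, so by Lemma 4.1(1) it holds for $e=1$. Hence $Q^*s=s$.

*Forward sweep.* For bounded linear $A:K\to\mathbb R^N$, let $a_A=(X_0^N,A_*s)$. Put
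$$J(A)=\{\ell\in K^*:(A,\ell)_*s=(A,0)_*s\},\qquad J=\bigcap_AJ(A).$$
The set $J(A)$ is closed, because it consists of those $\ell$ with $1\times(A,\ell):a\to a_A^1$. Postcomposing with linear maps shows that it is stable under scalars and that $J((A,A'))\subseteq J(A)\cap J(A')$. If a linear functional $\eta$ on $\mathbb R^N$ lies in $I_{a_A}$, then $\eta A\in J(A)$.

For $\ell\in J$ and $v\in\mathbb R^N$, the identity $A+\ell v=[1,v]\circ(A,\ell)$ gives $(A+\ell v)_*s=A_*s$. As before, $J$ is a subspace, and $A_*s=A'_*s$ whenever the components of $A-A'$ lie in $J$.

Let $B:K\to\mathbb R^{k+1}$ be bounded and linear, with linearly independent components. Since $c(a_{(A,B)})\le k$, some nonzero combination of these components lies in $J(A)$. The same compactness argument gives $\operatorname{codim}J\le k$.

By Lemma 4.1(2) and (3), $J$ is the annihilator of a finite-dimensional subspace of $K$. Since $K^*$ separates points, there is a bounded projection $Q$ onto that subspace. The components of $A-AQ$ lie in $J$, so $e_*s=(eQ)_*s$ for every $e$ of finite rank. With $\hat e=Q+e(1-Q)$, we obtain
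$$1\times\hat e:(X,s)\to(X,Q_*s).$$
By closedness this holds for $e=1$, and so $Q_*s=s$.

(2) By (1), we may take $a=a_0^K$ and $b=b_0^{K'}$, with $a_0$ and $b_0$ Euclidean. By Lemma 3.5(4), $b$ is flat. By the same lemma and separation of points, the canonical probe is $(U_{a_0}\times0,\ Z_{a_0}\times0,\ \Lambda_{b_0}\circ\pi)$, which has size $k$.

Let $f:a\to b$, with $b$ on $F$, and let $\delta$ have vanishing readings. Take maps of finite rank $e=BA$ on $K$ and $e'=B'A'$ on $K'$, factored through $\mathbb R^N$ and $\mathbb R^{N'}$. The Euclidean map $(1\times A')\delta(1\times B)$ has vanishing readings for the canonical probe of $a_0^N$ and $b_0^{N'}$, so Lemma 3.6 applies to it.

By Lemma 3.5(4), composition with $1\times A$ carries $I_{a_0^N}$ into $I_a$, and $1\times B'$ carries $V_{b_0^{N'}}$ into $V_b$. Hence
$$(1\times e')\,\delta\,(1\times e)\in I_aV_b+I_a^2F.$$
By Lemma 3.5(5), adding this map to $f$ gives a morphism $a\to b$. The sum depends smoothly on $e$ and $e'$. Closedness and Lemma 4.1(1), applied first to $e$ and then to $e'$, give $f+\delta:a\to b$.

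Thus every stage is $k$-tame with its canonical probes. The proof of Corollary 3.10 uses nothing else, so it applies on $\mathbf{Typ}$. ∎
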